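# Optimal rates of model-based bootstrap methods for degenerate U-type and V-type statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately, in Kolmogorov distance, the law of a degenerate U- or V-statistic of degree two can be estimated in a parametric model. Suppose that the kernel has $r$ nonzero eigenvalues, that the model is Lipschitz in an $L_q$ coupling distance with $1\le q\le2$, and that the parameter is estimated at rate $n^{-1/2}$. Then the error of the model-based bootstrap is $O_P(n^{-\min(qr,4)/8})$, with an additional factor $\log n$ if $(q,r)$ is $(2,2)$ or $(1,4)$. For $q=2$, square-integrable kernels (with integrable diagonal in the V-case) suffice. For $q<2$ we assume uniformly bounded kernels. Conversely, every bounded kernel lies in such a model in which no estimator attains a better power of $n$, and neither logarithm can be removed in general. For a characteristic function test of the normal inverse Gaussian model, the bootstrap attains the rate $n^{-1/2}$, which is locally optimal at almost every parameter value.

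*AMS subject classifications:* primary 62F40; secondary 62C20, 62E17.

*Keywords:* Bootstrap; Coupling; Minimax lower bound; U-statistics; V-statistics.

## 1. Introduction

The null distribution of a degenerate U- or V-statistic usually depends on unknown parameters and is therefore often simulated from a fitted model. Leucht and Neumann [1] proved that this is consistent under second-moment conditions and almost everywhere continuity of the kernel, with no conditions on densities. Following Bickel and Freedman [2] and Dehling and Mikosch [3], they coupled the original and the bootstrap observations one by one. Related consistency theorems are given in [4–6]. Consistency leaves open how fast the error vanishes and whether another method could be faster.

We answer both questions in terms of the coupling used in [1]. We bound the Kolmogorov distance between two statistics by a function of the $L_q$ distance between their coupled kernels, and we show that the exponent is attained at every bounded kernel. For Lipschitz models this gives the following optimal worst-case rates.

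| Nonzero eigenvalues | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| $q=2$, square-integrable kernels | $n^{-1/4}$ | $n^{-1/2}\log n$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $q=1$, bounded kernels | $n^{-1/8}$ | $n^{-1/4}$ | $n^{-3/8}$ | $n^{-1/2}\log n$ | $n^{-1/2}$ |

The second row is the natural one for discrete models and kernels with jumps, both of which are admitted in [1]. The first row cannot be obtained through the limit distribution: in one example the bootstrap error is $O_P(n^{-1/2})$, while the error of the limit law is at least of order $(\log n)^{-4}$.

Earlier rates mostly concern the limit law. Bentkus and Götze [7] obtained expansions with remainder $O(n^{-1})$ under higher moments and nine nonzero eigenvalues. The closest work is that of Liu, Liu, Shao, Shi and Xu [8], who proved the sharp Berry–Esseen rate $n^{-\min(r,3)/6}$ under a third moment. They control remainders by conditioning on blocks of observations, and for kernels with a third moment their argument also yields our upper bound for $q=2$. The new results here are the bound under second moments, the range $q<2$, and the lower bounds. Chakraborty and Das [9] give bootstrap rates for Hilbert-space norms of U-statistics under fourth moments.

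Our upper bounds use Götze's symmetrization [10] and block arguments of the kind found in [7,8]. Small independent perturbations of a chi-squared variable appear in the lower bounds of Huang and Orbanz [11], who credit the idea to Senatov. The role of the signs of the eigenvalues for Gaussian quadratic forms is discussed in [12]. The minimax view of the bootstrap goes back to Beran [13].

Section 2 contains the general results and Section 3 treats the goodness-of-fit test of [1]. The proofs are collected in Section 4.

## 2. Rates of bootstrap methods for U- and V-statistics

Let $X_1,X_2,\dots$ be independent with distribution $F$ on a Euclidean space, and let
$$S_n=S_n(F,h)=\frac1n\sum_{j\ne k}h(X_j,X_k)+\frac1n\sum_{j=1}^nv(X_j).$$
Here $v=0$ in the U-case and $v(x)=h(x,x)$ in the V-case. All theorems hold in both cases. We assume:

**(A1)** The kernel $h$ is measurable and symmetric, $\int h(x,y)\,dF(x)=0$ for all $y$, $0<Eh^2(X_1,X_2)<\infty$, and $E|v(X_1)|<\infty$.

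Let $\lambda_\nu$ be the nonzero eigenvalues of the integral operator with kernel $h$ on $L_2(F)$, counted with multiplicity. Their number $r\in\{1,2,\dots,\infty\}$ is the *rank*. The corresponding orthonormal eigenfunctions $\phi_\nu$ are centred. With independent standard normal $Z_\nu$, we have (see [1, Section 2])
$$S_n\xrightarrow{d}S_\infty=\sum_\nu\lambda_\nu(Z_\nu^2-1)+Ev(X_1).$$

For a second pair $(F',h')$ and $1\le q\le2$, the *coupling distance* is
$$d_q=\inf\big\{\|h(X_1,X_2)-h'(X_1',X_2')\|_q+E|v(X_1)-v'(X_1')|\big\}.$$
The infimum is over i.i.d. pairs $(X_j,X_j')$ with marginals $F$ and $F'$. We write $d_K$ for the Kolmogorov distance and put
$$\omega_{q,r}(\varepsilon)=\begin{cases}\varepsilon\log(2+1/\varepsilon),&(q,r)\in\{(2,2),(1,4)\},\\ \varepsilon^{\min(1,\,qr/4)},&\text{otherwise.}\end{cases}$$
This function is increasing, and $\omega_{q,r}(M\varepsilon)\le M\omega_{q,r}(\varepsilon)$ for $M\ge1$.

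**Theorem 2.1.** *Let $(F,h)$ and $(F',h')$ satisfy (A1), and let $(F,h)$ have rank $r$. If $q<2$, assume also that $|h|,|h'|\le K$. Then, for all $n\ge2$,*
$$d_K\big(S_n(F,h),S_n(F',h')\big)\le C\,\omega_{q,r}(d_q+n^{-1/2}),$$
*where $C$ depends only on $(F,h)$, on $q$ and, if $q<2$, on $K$.*

For the converse, put $\omega^-(\varepsilon)=\varepsilon$ if $(q,r)\in\{(2,2),(1,4)\}$ and $\lambda_1\cdots\lambda_r>0$. In all other cases put $\omega^-=\omega_{q,r}$.

**Theorem 2.2.** *Let $(F,h)$ satisfy (A1), with $h$ bounded and of rank $r$, and let $1\le q\le2$. Let $F'$ be the product of $F$ and the uniform law on $(0,1)$. There are constants $A,C,c,\varepsilon_0>0$ and uniformly bounded kernels $h_\varepsilon$, $0\le\varepsilon\le\varepsilon_0$, with $h_0=h$, such that $(F',h_\varepsilon)$ satisfies (A1), has distance $d_q\le C\varepsilon$ from $(F,h)$, and*
$$d_K\big(S_n(F,h),S_n(F',h_\varepsilon)\big)\ge c\,\omega^-(\varepsilon)\qquad\text{whenever }An^{-1/2}\le\varepsilon\le\varepsilon_0 .$$

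Now consider a model $(F_\theta,h(\cdot,\cdot;\theta))$, $\theta\in\Theta\subseteq\mathbb R^p$, whose members satisfy (A1). Let $G_{n,\theta}$ be the distribution function of $S_n(F_\theta,h(\cdot,\cdot;\theta))$. The model-based bootstrap of [1] estimates it by $G_{n,\widehat\theta_n}$. Let $\rho$ be a continuous, strictly increasing, concave function on $[0,\infty)$ with $\rho(0)=0$. We assume:

**(A2)** The pair at $\theta_0$ has rank $r$. For $\theta$ near $\theta_0$, the distance $d_q$ between the pairs at $\theta$ and $\theta_0$ is at most a constant times $\rho(|\theta-\theta_0|)$. If $q<2$, the kernels are uniformly bounded for these $\theta$.

**Remark 1.** Assumption (A2) holds with $q=2$ and $\rho(x)=x$ if $h$ is Lipschitz in all arguments and $\theta\mapsto F_\theta$ is Lipschitz in Mallows' distance of order two. It holds with $q=1$ and $\rho(x)=x$ if $h$ is bounded and uniformly Lipschitz in $\theta$, and $\theta\mapsto F_\theta$ is Lipschitz in total variation.

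**Theorem 2.3.** *Assume (A2). Let the data be drawn from $F_{\theta_n}$, where $\theta_n=\theta_0+O(n^{-1/2})$, and let $\widehat\theta_n-\theta_n=O_P(n^{-1/2})$. Then*
$$\|G_{n,\widehat\theta_n}-G_{n,\theta_n}\|_\infty=O_P\big(\omega_{q,r}(\rho(n^{-1/2}))\big).$$

**Theorem 2.4.** *Let $(F,h)$ and $q$ be as in Theorem 2.2, and let $\rho$ be given. There is a model with $F_\theta=F\otimes N(\theta,1)$, $\theta\in\mathbb R$, and $h(\cdot,\cdot;0)=h$ that satisfies (A2) at $\theta_0=0$ and has the following property. For some $c>0$, all large $n$ and every estimator $\widehat G_n$,*
$$\max_{\theta\in\{0,\,n^{-1/2}\}}P_\theta\Big(\|\widehat G_n-G_{n,\theta}\|_\infty\ge c\,\omega^-(\rho(n^{-1/2}))\Big)\ge0.3 .$$
*For the bootstrap based on the maximum likelihood estimator, the probability at $\theta=0$ is itself at least $0.3$.*

Taking $\rho(x)=x$ gives the rates stated in the abstract.

**Remark 2.** (i) If $h$ is continuous, the kernels constructed for Theorem 2.4 are bounded and jump only when a normal coordinate lies in a finite set depending on $\theta$. They therefore satisfy the assumptions of [1]. Since $\rho$ is arbitrary, those assumptions alone guarantee no rate for any method.

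(ii) For an individual kernel with $(q,r)\in\{(2,2),(1,4)\}$ and $\lambda_1\cdots\lambda_r>0$, our bounds differ by a logarithm. For every other bounded kernel they match. The lower bounds concern the whole distribution function, not the level of a particular test.

The last result of this section shows that the bootstrap can be far more accurate than the limit law, even when that law is known.

**Proposition 2.1.** *There is a model satisfying (A2) with $q=2$, $r=3$ and $\rho(x)=x$ in which, at $\theta_0$, the bootstrap error is $O_P(n^{-1/2})$ while $d_K(S_n,S_\infty)\ge c(\log n)^{-4}$ for all large $n$.*

## 3. The goodness-of-fit test for the NIG model

Let $\Theta=\{(\kappa,\mu,\sigma,\vartheta):\kappa,\sigma>0,\ \mu,\vartheta\in\mathbb R\}$. The normal inverse Gaussian (NIG) law with parameter $\theta\in\Theta$ is that of
$$X_\theta=\mu+\vartheta Y_\kappa+\sigma\sqrt{Y_\kappa}\,N .$$
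Here $Y_\kappa$ is inverse Gaussian with mean $1$ and variance $\kappa$, and $N$ is an independent standard normal variable. The characteristic function is
$$c(t;\theta)=\exp\Big\{i\mu t+\big(1-\sqrt{1+\sigma^2\kappa t^2-2i\vartheta\kappa t}\,\big)/\kappa\Big\}.$$

The test of [1] uses
$$T_n=n\int|\widehat c_n(t)-c(t;\widehat\theta_n)|^2w(t)\,dt,$$
where $\widehat c_n$ is the empirical characteristic function and $\widehat\theta_n$ matches the first four moments. If the moment equations have no solution in $\Theta$, any measurable convention may be used. Let $\Gamma_{n,\theta}$ be the distribution function of $T_n$ under $\theta$.

**Proposition 3.1.** *Suppose that $w\ge0$ and $0<\int(1+t^2)w(t)\,dt<\infty$.*

*(i) For every $\theta_0\in\Theta$ and under every sequence $\theta_n=\theta_0+O(n^{-1/2})$,*
$$\|\Gamma_{n,\widehat\theta_n}-\Gamma_{n,\theta_n}\|_\infty=O_P(n^{-1/2}).$$

*(ii) For Lebesgue-almost every $\theta_0\in\Theta$ there are $u\in\mathbb R^4$ and $c>0$ such that, for all large $n$ and every estimator $\widehat\Gamma_n$,*
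$$\max_{\theta\in\{\theta_0,\ \theta_0+un^{-1/2}\}}P_\theta\big(\|\widehat\Gamma_n-\Gamma_{n,\theta}\|_\infty\ge cn^{-1/2}\big)\ge c .$$

## 4. Proofs

The positive constants $C,c$ may change from line to line. We write $\varphi_S$ for the characteristic function of $S$ and put $\delta_r(t)=(1+|t|)^{-r/2}$. *Blocks* are the parts of a partition of the indices into a fixed number of sets of nearly equal size.

We use two standard inequalities [14, Chapter III, Lemma 3, and Chapter V, Theorem 1]. For real random variables $S,T$ and $b>0$, with absolute constants,
$$\sup_xP(|S-x|\le1/b)\le\frac Cb\int_{-b}^b|\varphi_S(t)|\,dt,\tag{4.1}$$
$$d_K(S,T)\le C\int_{-b}^b\frac{|\varphi_S(t)-\varphi_T(t)|}{|t|}\,dt+C\sup_xP(|S-x|\le1/b).\tag{4.2}$$

Let $H$ be a symmetric kernel of i.i.d. observations $\xi_j$. For $a=(x,x')$ and $b=(y,y')$, put
$$\Delta(a,b)=H(x,y)-H(x',y)-H(x,y')+H(x',y').$$
Form pairs $a_1,\dots,a_r,b_1,\dots,b_r$ from $4r$ independent observations, and let $B=(\Delta(a_i,b_k))_{i,k\le r}$. We call $H$ *$(r,\eta)$-regular* if the event
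$$\mathcal G=\{B\text{ is invertible and }\|B\|,\|B^{-1}\|\le1/\eta\}$$
has probability at least $2\eta$.

**Lemma 4.1.** *Let $H$ satisfy (A1) and have at least $r<\infty$ nonzero eigenvalues. There are $\eta,\varepsilon_1>0$ such that $H+R$ is $(r,\eta)$-regular for every symmetric $R$ with $E|R(\xi_1,\xi_2)|\le\varepsilon_1$. These constants depend only on the law of $B$.*

**Proof.** Put $\tilde\phi_i(x,x')=\phi_i(x)-\phi_i(x')$. For independent pairs $a,b$, the expectation of $\Delta(a,b)\tilde\phi_i(a)\tilde\phi_k(b)$ is $4\lambda_i$ if $i=k$ and zero otherwise. Expanding the determinant and using independence gives
$$E\Big[\det B\ \prod_{i=1}^r\tilde\phi_i(a_i)\tilde\phi_i(b_i)\Big]=4^r\lambda_1\cdots\lambda_r\ne0 .$$
Hence $B$ is invertible with positive probability, and $H$ is $(r,2\eta)$-regular for some $\eta>0$.

Adding $R$ changes $B$ by a matrix of expected norm at most $4r^2E|R|$. If $E|R|\le\eta^2/(2r^2)$, this norm exceeds $\eta$ with probability at most $2\eta$. The assertion follows. □

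The next bound needs no moments. A version under a third moment is [8, Proposition 3.1].

**Lemma 4.2.** *Let $H$ be $(r,\eta)$-regular and let $J\subseteq\{1,\dots,n\}$ have at least $\beta n$ elements, where $\beta>0$. For every measurable real function $g$ and $|t|\le\sqrt n$,*
$$\Big|E\exp\Big\{\frac{it}n\sum_{j,k\in J,\,j\ne k}H(\xi_j,\xi_k)+i\sum_{j\in J}g(\xi_j)\Big\}\Big|\le C(r,\eta,\beta)\,\delta_r(t).$$

**Proof.** Denote the expectation by $I$, and put $m=\lfloor|J|/2\rfloor$, $\tau=2t/n$ and $\mu=m\eta/(2r)$. We may assume $|t|\ge1$ and $\mu\ge1$, since otherwise $t$ is bounded. Then $cn\le\mu\le n$. By conditioning on one observation we may also assume $|J|=2m$.

Split $J$ into halves, condition on the second half and apply the Cauchy–Schwarz inequality. This duplicates the first half into independent pairs $\alpha_j=(\xi_j,\xi_j')$, $j\le m$. The second half then enters additively, so $|I|^2\le E|\psi|^m$, where
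$$\psi=E_\xi\exp\Big\{i\tau\sum_j\big(H(\xi_j,\xi)-H(\xi_j',\xi)\big)\Big\},\qquad|\psi|^2=E_b\cos\Big(\tau\sum_j\Delta(\alpha_j,b)\Big).$$

Let $\mathcal B$ be the set of $\mathbf b=(b_1,\dots,b_r)$ with $P(\mathcal G\mid\mathbf b)\ge\eta$. Then $P(\mathcal B)\ge\eta$. In the bound $|\psi|^m\le\exp\{-\frac m2(1-|\psi|^2)\}$, average over $b_1,\dots,b_r$, restrict to $\mathcal B$ and apply Jensen's inequality:
$$|\psi|^m\le E_{\mathbf b}\Big[\exp\Big\{-\mu\sum_{k=1}^r\Big(1-\cos\big(\tau\textstyle\sum_j\Delta(\alpha_j,b_k)\big)\Big)\Big\}\ \Big|\ \mathcal B\Big].$$

Let $N=(N_1,\dots,N_r)$ have independent coordinates, each a difference of two independent Poisson$(\mu/2)$ variables. Each coordinate has characteristic function $e^{-\mu(1-\cos s)}$. For fixed $\mathbf b\in\mathcal B$, the expectation of the last exponential over the $\alpha_j$ is therefore $E\,p(N)^m$, where
$$p(N)=E_a\exp\Big\{i\tau\sum_kN_k\Delta(a,b_k)\Big\}.$$
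This is a squared modulus, so $0\le p(N)\le1$. Repeat the preceding step, now averaging over $a_1,\dots,a_r$ and restricting to $\mathcal G$. We obtain
$$|I|^2\le\sup_{\|B\|,\|B^{-1}\|\le1/\eta}E\exp\Big\{-\mu\sum_{i=1}^r\big(1-\cos(\tau(BN)_i)\big)\Big\}.\tag{4.3}$$

Write $N_1$ as the sum of two independent variables of the same type with parameter $\mu/2$ in place of $\mu$. By Fourier inversion, their atoms are at most $C\mu^{-1/2}$. After division by $\sqrt\mu$, their absolute values have bounded exponential moments. If their sum is $k$, one of them has modulus at least $|k|/2$. Consequently
$$P(N=k)\le Cn^{-r/2}e^{-c|k|/\sqrt n},\qquad k\in\mathbb Z^r .$$

Let $2\pi z$ be a point of $2\pi\mathbb Z^r$ nearest to $\tau Bk$. Then $\pi|z|\le|\tau Bk|\le C|k|/\sqrt n$, and at $N=k$ the exponential in (4.3) is at most $\exp(-cn|\tau Bk-2\pi z|^2)$. Thus the expectation in (4.3) is at most
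$$Cn^{-r/2}\sum_{z\in\mathbb Z^r}e^{-c|z|}\sum_{k\in\mathbb Z^r}e^{-cn|\tau Bk-2\pi z|^2}\le Cn^{-r/2}\Big(1+\frac{\sqrt n}{|t|}\Big)^r\le C|t|^{-r}.\qquad\square$$

We record three consequences for a statistic $S$ of the form $S_n$ with an $(r,\eta)$-regular kernel and an arbitrary function $v$. Conditioning on the observations outside a block only changes $g$ and adds a constant to the exponent. Hence
$$|E[Ye^{itS}]|\le C\delta_r(t)E|Y|\quad\text{if }|t|\le\sqrt n\text{ and }Y\text{ does not involve some block.}\tag{4.4}$$
Applying (4.1) conditionally with $1/b=y+n^{-1/2}$ gives
$$P\big(|S-x|\le y\mid\text{observations outside a block}\big)\le C\omega_{2,r}(y+n^{-1/2}).\tag{4.5}$$
Finally, suppose that $|T-S|\le Y_1+Y_2$, where $Y_a\ge0$ depends only on the $a$th half of the sample and $EY_a\le Cn^{-1/2}$. If exactly one of $S$ and $T$ is at most $x$, then $|S-x|\le2Y_a$ for some $a$. By (4.5),
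$$d_K(S,T)\le C\sum_{a=1}^2E(1+2\sqrt n\,Y_a)\,\omega_{2,r}(n^{-1/2})\le C\omega_{2,r}(n^{-1/2}).\tag{4.6}$$

**Proof of Theorem 2.1.** If the rank is infinite, read $r=5$ below. Put $\varepsilon=d_q+n^{-1/2}$. Choose a coupling $\xi_j=(X_j,X_j')$ such that
$$R(\xi_1,\xi_2)=h'(X_1',X_2')-h(X_1,X_2),\qquad u(\xi_1)=v'(X_1')-v(X_1)$$
satisfy $\|R\|_q+E|u|\le\varepsilon$. The kernel $R$ is degenerate. We may assume that $\varepsilon$ is small. Then $n$ is large, and by Lemma 4.1 the kernels $h+sR$, $0\le s\le1$, are $(r,\eta)$-regular with a fixed $\eta$.

Write
$$S=S_n(F,h),\qquad D=\frac1n\sum_{j\ne k}R(\xi_j,\xi_k),\qquad\bar u=\frac1n\sum_ju(\xi_j).$$
Then $S'=S+D+\bar u$ is a version of $S_n(F',h')$. We claim that
$$|\varphi_{S'}(t)-\varphi_S(t)|\le C\delta_r(t)\big(|t|\varepsilon+t^2\varepsilon^q\big)\qquad\text{for }|t|\le t_*:=\varepsilon^{-q/2}.\tag{4.7}$$
Note that $t_*\le n^{q/4}\le\sqrt n$.

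*Step 1: the diagonal and the case $q=2$.* Differentiate $Ee^{it(S+D+s\bar u)}$ in $s$ and apply (4.4) to each summand of $\bar u$. This gives $|\varphi_{S'}(t)-\varphi_{S+D}(t)|\le C|t|\delta_r(t)\varepsilon$.

Take five blocks and write $D=\sum_{a\le b}D_{ab}$, where $D_{ab}$ collects the pairs with indices in blocks $a$ and $b$. By degeneracy, $ED_{ab}^2\le2\|R\|_2^2$. A product of at most two such terms misses a block. So (4.4) gives
$$|E[D^le^{it(S+sD)}]|\le C\delta_r(t)\|R\|_2^l,\qquad l=1,2,\quad0\le s\le1.\tag{4.8}$$
For $q=2$, the case $l=1$ proves (4.7).

*Step 2: the linear term for $q<2$.* Now $\|R\|_2^2\le(2K)^{2-q}\varepsilon^q$. For a symmetric degenerate kernel $Q$, define
$$\Lambda(Q)=E\Big[\frac1n\sum_{j\ne k}Q(\xi_j,\xi_k)e^{itS}\Big]=(n-1)E[Q(\xi_1,\xi_2)e^{itS}].$$
As in (4.8), $|\Lambda(Q)|\le C\delta_r(t)\|Q\|_2$. By Taylor's formula in $s$ and (4.8) with $l=2$, it suffices to prove the stronger bound
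$$|\Lambda(R)|\le C\delta_r(t)E|R|\qquad\text{for }|t|\le n^{q/4}.\tag{4.9}$$

Write $S=L+S^\circ$, where $S^\circ$ involves only $X_3,\dots,X_n$ and
$$L=\frac{2h(X_1,X_2)+v(X_1)+v(X_2)}n+\frac2n\sum_{k\ge3}\{h(X_1,X_k)+h(X_2,X_k)\}.$$
Fix an integer $l\ge2$, condition on $\xi_1,\xi_2$, and divide $\{3,\dots,n\}$ into $l+1$ blocks. Then $L$ is a constant of order $1/n$ plus $l+1$ block sums. These are sums of independent centred terms bounded by $4K/n$, so their $L_l$ norms are at most $Cn^{-1/2}$. Every monomial in the expansion of $L^l$ misses a block. Since $L$ is additive in $\xi_3,\dots,\xi_n$, Lemma 4.2 yields
$$\big|E[L^le^{istL+itS^\circ}\mid\xi_1,\xi_2]\big|\le Cn^{-l/2}\delta_r(t),\qquad0\le s\le1 .$$
Expanding $e^{itL}$ with integral remainder, we get
$$\Big|\Lambda(Q)-(n-1)\sum_{j<l}\frac{(it)^j}{j!}E[Q(\xi_1,\xi_2)L^je^{itS^\circ}]\Big|\le Cn\Big(\frac{|t|}{\sqrt n}\Big)^l\delta_r(t)E|Q|.\tag{4.10}$$

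Suppose first that $h$ has infinite rank. Then (4.10) also holds with $\delta_9$. Take $l=2$ and $Q=R$. By degeneracy, the expectation for $j=0$ vanishes and that for $j=1$ equals $(2/n)E[Rh]\,Ee^{itS^\circ}$. Hence
$$|\Lambda(R)|\le C(|t|+t^2)\delta_9(t)E|R|\le C\delta_5(t)E|R|,$$
which is (4.9).

Suppose now that $h$ has finite rank, and choose $l\ge4/(2-q)$. Then $n(|t|/\sqrt n)^l\le1$. The eigenfunctions are bounded, because $\phi_\nu(x)=\lambda_\nu^{-1}Eh(x,X_1)\phi_\nu(X_1)$. Almost surely, $L$ is a linear combination of
$$2h(X_1,X_2)+v(X_1)+v(X_2)\quad\text{and}\quad\phi_\nu(X_1)+\phi_\nu(X_2),\ \ \nu\le r,$$
with coefficients that depend only on $n$ and $X_3,\dots,X_n$.

Let $f$ range over the products of fewer than $l$ of these functions, and let $\mathcal V$ be the span of their degenerate parts $f-E(f\mid X_1)-E(f\mid X_2)+Ef$. This is a finite-dimensional space of bounded symmetric degenerate kernels. It depends neither on $n$ nor on the coupling. The orthogonal projection $R_1$ of $R$ onto $\mathcal V$ therefore satisfies $\|R_1\|_2\le CE|R|$, so
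$$|\Lambda(R_1)|\le C\delta_r(t)E|R|.$$
The kernel $R_2=R-R_1$ is degenerate and orthogonal to $\mathcal V$, hence orthogonal to every product $f$. For $Q=R_2$ the whole sum in (4.10) vanishes. Since $E|R_2|\le CE|R|$, this proves (4.9), and with it (4.7).

*Step 3: smoothing.* For $t_*\le|t|\le\sqrt n$, both characteristic functions are at most $C\delta_r(t)$ in modulus. Use (4.2) with $b=\sqrt n$, together with (4.5) and (4.7):
$$d_K(S,S')\le C\Big\{\varepsilon\int_0^{t_*}\delta_r(t)\,dt+\varepsilon^q\int_0^{t_*}t\,\delta_r(t)\,dt+t_*^{-r/2}+\omega_{2,r}(n^{-1/2})\Big\}.$$
As $t_*\le1/\varepsilon$, the first and last terms are at most $C\omega_{2,r}(\varepsilon)$. The other two are at most $C\omega_{1,r}(\varepsilon^q)$. Checking $r=1,2,3,4$ and $r\ge5$ separately gives $\omega_{2,r}(\varepsilon)+\omega_{1,r}(\varepsilon^q)\le C\omega_{q,r}(\varepsilon)$. □

**Proof of Theorem 2.2.** We take $\varepsilon_0$ small and then $A$ large, so that $n$ is large. The following three cases cover all possibilities.

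*Case 1: $\omega^-(\varepsilon)=\varepsilon$.* Put $h_\varepsilon=(1+\varepsilon)h$. The law of $S_\infty$ is continuous, so some fixed compact interval not containing $0$ has probability at least $c$ under $S_n$. Cover it by at most $C/\varepsilon$ half-open intervals with endpoints of the form $x$ and $(1+\varepsilon)x$. One of them has probability at least $c\varepsilon$, and this probability is at most $d_K(S_n,(1+\varepsilon)S_n)$.

In the remaining cases $r\le4$. Almost surely,
$$S_n=\sum_\nu\lambda_\nu\Big(n^{-1/2}\sum_j\phi_\nu(X_j)\Big)^2+\frac1n\sum_j\Big(v-\sum_\nu\lambda_\nu\phi_\nu^2\Big)(X_j).$$
The last average has bounded summands, so (4.6) allows us to replace it by its mean $x_0=Ev(X_1)-\sum_\nu\lambda_\nu$.

We also use the Berry–Esseen theorem for quadratic regions [8, Lemma 3.2]. If $Y_j\in\mathbb R^k$ are i.i.d. and centred with identity covariance, and $Z$ is standard normal in $\mathbb R^k$, then
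$$\Big|P\Big(p\big(n^{-1/2}\textstyle\sum_jY_j\big)\le0\Big)-P(p(Z)\le0)\Big|\le C_kE|Y_1|^3n^{-1/2}$$
for every real polynomial $p$ of degree at most two. With $Q=\sum_\nu\lambda_\nu Z_\nu^2$, we conclude that
$$d_K(S_n,x_0+Q)\le C\omega_{2,r}(n^{-1/2})\le CA^{-1/2}\omega_{q,r}(\varepsilon).\tag{4.11}$$

For $y\in(0,1)$, let $a(y),b(y)\in\{-1,1\}$ encode the first two binary digits of $y$. Put
$$\chi(y)=b(y)\,\mathbf 1\{4y-\lfloor4y\rfloor\le\varepsilon^q\}.$$
Under the uniform law, $a$ and $\chi$ are independent and symmetric, and $E\chi^2=\varepsilon^q=:\sigma^2\ge1/n$.

*Case 2: either $qr<4$, or $(q,r)=(1,4)$ and $\lambda_1\cdots\lambda_4<0$.* Put
$$h_\varepsilon\big((x,y),(x',y')\big)=h(x,x')+a(y)\chi(y')+\chi(y)a(y').$$
Then $d_q\le4\varepsilon$. The new statistic is $S_n+W$, where $W$ is symmetric and independent of $S_n$. In the V-case $W=(2/n)\sum_ja_j\sum_k\chi_k$, and in the U-case the terms $j=k$ are omitted.

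We have $2\sigma^2\le EW^2\le4\sigma^2$. Moreover $EW^4\le C\sigma^4$, because $E(\sum_k\chi_k)^4\le3n^2\sigma^4+n\sigma^2$ and $\sum_ja_j\chi_j$ has the law of $\sum_j\chi_j$. Hence, for some $c_0>0$,
$$0\le1-\varphi_W(t)\le2\sigma^2t^2\ \text{ for all }t,\qquad1-\varphi_W(t)\ge\tfrac12\sigma^2t^2\ \text{ for }|t|\le2c_0/\sigma .$$
As $t\to\infty$,
$$\varphi_Q(t)=\prod_\nu(1-2i\lambda_\nu t)^{-1/2}=\gamma t^{-r/2}(1+O(1/t)),\qquad\gamma=\prod_\nu|2\lambda_\nu|^{-1/2}e^{i\pi\operatorname{sign}(\lambda_\nu)/4}.$$

If $qr<4$, fix a smooth probability density $\psi$ supported in $[c_0,2c_0]$ and put $f(x)=\int\psi(s)e^{isx/\sigma}ds$. The total variation of $f$ is finite and does not depend on $\sigma$. Thus, for small $\sigma$,
$$C\,d_K(Q,Q+W)\ge|Ef(Q)-Ef(Q+W)|=\Big|\int\psi(s)\varphi_Q(s/\sigma)\{1-\varphi_W(s/\sigma)\}\,ds\Big|\ge c\sigma^{r/2}=c\varepsilon^{qr/4}.$$

If $(q,r)=(1,4)$, the number of negative eigenvalues is odd, so $\gamma$ is purely imaginary. Beyond some fixed $t_0$, the function $\operatorname{Im}\varphi_Q(t)$ has constant sign and modulus at least $ct^{-2}$. By Fourier inversion,
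$$|P(Q+W\le0)-P(Q\le0)|=\frac1\pi\Big|\int_0^\infty\{1-\varphi_W(t)\}\operatorname{Im}\varphi_Q(t)\frac{dt}t\Big|\ge c\varepsilon\log(1/\varepsilon)-C\varepsilon .$$

In both situations $d_K(Q,Q+W)\ge c\,\omega_{q,r}(\varepsilon)$. The bound (4.11) persists when the independent variable $W$ is added to both arguments. Taking $A$ large proves the assertion.

*Case 3: $(q,r)=(2,2)$ and $\lambda_1>0>\lambda_2$.* Put
$$h_\varepsilon\big((x,y),(x',y')\big)=h(x,x')+\varepsilon\{a(y)a(y')-\phi_1(x)\phi_1(x')\}.$$
Then $d_2\le C\varepsilon$. The eigenvalues are $\lambda_1-\varepsilon,\lambda_2,\varepsilon$, and $x_0$ is unchanged. These kernels are uniformly $(2,\eta)$-regular. So (4.11) holds for the new statistic, uniformly in $\varepsilon$, with $Q$ replaced by $Q_\varepsilon+\varepsilon Z_3^2$, where $Q_\varepsilon=Q-\varepsilon Z_1^2$. Now
$$P(Q_\varepsilon+\varepsilon Z_3^2\le0)\le P(Q_\varepsilon\le0)-P(Z_3^2\ge1)\,P(-\varepsilon<Q_\varepsilon\le0).$$
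The first term on the right is $\frac2\pi\arctan\sqrt{|\lambda_2|/(\lambda_1-\varepsilon)}=P(Q\le0)+O(\varepsilon)$. The set $\{z\in[0,1]^2:-\varepsilon<z_1^2-z_2^2\le0\}$ has area at least $\frac\varepsilon4\log(1/\varepsilon)$, so the subtracted term is at least $c\varepsilon\log(1/\varepsilon)$. Again a large $A$ completes the proof. □

**Proof of Theorem 2.3.** By concavity, $\rho(Mx)\le M\rho(x)$ for $M\ge1$, and $\rho(x)\ge\rho(1)x$ for $x\le1$. For $\theta$ near $\theta_0$, Theorem 2.1 therefore gives
$$\|G_{n,\theta}-G_{n,\theta_0}\|_\infty\le C(1+\sqrt n\,|\theta-\theta_0|)\,\omega_{q,r}(\rho(n^{-1/2})).$$
Apply this to $\theta_n$ and to $\widehat\theta_n$. □

**Proof of Theorem 2.4.** Put $\varepsilon(\theta)=\min\{\varepsilon_0,A\rho(|\theta|)/\rho(1)\}$. Define $h(\cdot,\cdot;\theta)$ by applying $h_{\varepsilon(\theta)}$ after the transformation $(x,z)\mapsto(x,\Phi(z-\theta))$, where $\Phi$ is the standard normal distribution function. Then (A2) holds. For large $n$ and all $|\theta|\ge n^{-1/2}$, Theorem 2.2 gives
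$$\|G_{n,\theta}-G_{n,0}\|_\infty\ge2c\,\omega^-(\rho(n^{-1/2})).$$

The events that $\widehat G_n$ is at distance less than $c\,\omega^-(\rho(n^{-1/2}))$ from $G_{n,0}$ and from $G_{n,n^{-1/2}}$ are thus disjoint. The two laws of the sample have total variation distance $2\Phi(1/2)-1$. Hence one of the two error probabilities is at least $\Phi(-1/2)>0.3$.

The maximum likelihood estimator is the mean of the normal coordinates, and $P_0(|\widehat\theta_n|\ge n^{-1/2})=2\Phi(-1)>0.3$. □

**Proof of Proposition 2.1.** Let $\zeta$ be symmetric with $P(|\zeta|>y)=(y\log y)^{-2}$ for $y\ge e$, so that $E\zeta^2<\infty$. Let $F_\theta$, $\theta>0$, be the law of $\theta(\zeta,N,N')$, where $N,N'$ are standard normal and the three variables are independent. Take $h(x,y)=x^\top y$ and $\theta_0=1$. The rank is three and $d_2\le C|\theta^2-1|$. The root mean square of the second coordinates estimates $\theta$ at rate $n^{-1/2}$, so Theorem 2.3 applies.

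Put $y=\sqrt n\log n$ and consider the disjoint events
$$A_j=\Big\{|\zeta_j|>y,\ \max_{k\ne j}|\zeta_k|\le y,\ \Big|\sum_{k\ne j}\zeta_k\Big|\ge\sqrt n\Big\}.$$
Since $nP(|\zeta|>y)\sim4(\log n)^{-4}$, the central limit theorem gives $\sum_jP(A_j)\ge c(\log n)^{-4}$.

Changing the sign of $\zeta_j$ preserves both $A_j$ and the law of the sample. On $A_j$ it changes $S_n$ by more than $4\log n$. Hence $P(|S_n|>2\log n)\ge c(\log n)^{-4}$. On the other hand, $S_\infty$ has exponential tails, so $P(|S_\infty|>2\log n)=O(n^{-c})$. □

**Proof of Proposition 3.1.** Constants are uniform for $\theta$ in a small neighbourhood of $\theta_0$.

*Step 1: linearization.* Put $p(x)=(x,x^2,x^3,x^4)$ and $M(\theta)=Ep(X_\theta)$. In terms of the cumulants $k_1,\dots,k_4$ listed in [1],
$$\kappa=\frac{3k_2k_4-4k_3^2}{9k_2^3},\qquad\vartheta=\frac{k_3}{3\kappa k_2},\qquad\sigma^2=k_2-\vartheta^2\kappa,\qquad\mu=k_1-\vartheta .$$
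So $M$ is an analytic diffeomorphism of $\Theta$ onto an open set.

For real arguments, the exponent of $c(t;\theta)$ has real part at most $C-c|t|$, and the expression under the root has real part at least $c(1+t^2)$. Complex perturbations of $t$ and $\theta$ of small size $\eta$ thus change the exponent by at most $C\eta(1+|t|)$. Hence $c$ is holomorphic and bounded for small $|\operatorname{Im}t|$ and complex $\theta$ near $\theta_0$. By Cauchy's estimates, the same is true of each of its derivatives.

Regard $L_2(w)$ as a real Hilbert space, and put $\Psi(y)=c(\cdot;M^{-1}(y))$ and
$$g_\theta(x)=e^{ix\cdot}-c(\cdot;\theta)-\Psi'(M(\theta))\{p(x)-M(\theta)\}.$$
Then $V_{n,\theta}=\|n^{-1/2}\sum_jg_\theta(X_j)\|^2$ is a degenerate V-statistic with kernel $\langle g_\theta(x),g_\theta(y)\rangle$. Its rank is infinite. Otherwise $g_\theta(X_1)$, and hence $e^{iX_1\cdot}$, would lie almost surely in a finite-dimensional space. This is impossible because $X_1$ has a continuous law and the functions $e^{ix\cdot}$ are linearly independent in $L_2(w)$.

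Let $\Pi_n=n^{-1/2}\sum_j\{p(X_j)-M(\theta)\}$. Outside an event of probability $O(1/n)$, Taylor's formula gives $|T_n^{1/2}-V_{n,\theta}^{1/2}|\le Cn^{-1/2}|\Pi_n|^2$. It follows that, outside this event,
$$|T_n-V_{n,\theta}|\le Cn^{-1/2}\{(1+B_1)^4+(1+B_2)^4\}.\tag{4.12}$$
Here $B_a$ is the norm of $n^{-1/2}\sum_j(g_\theta(X_j),p(X_j)-M(\theta))$, summed over the $a$th half of the sample, and $EB_a^4\le C$.

*Step 2: coupling.* Put $\alpha=1/\kappa$ and $z_\pm=\sqrt{\alpha/y}\,(y\pm1)$. The distribution function of $Y_\kappa$ is $F(y)=\Phi(z_-)+e^{2\alpha}\Phi(-z_+)$, and its density is $f(y)=\sqrt{\alpha/y^3}\,\Phi'(z_-)$. Since $e^{2\alpha}\Phi'(z_+)=\Phi'(z_-)$,
$$\partial_\alpha F(y)=-\frac{\Phi'(z_-)}{\sqrt{\alpha y}}+2e^{2\alpha}\Phi(-z_+).$$
The inequalities $\Phi(-z_+)\le\Phi'(z_+)/z_+$ and $z_+\ge\sqrt{\alpha y}$ give $|\partial_\alpha F(y)|\le yf(y)/\alpha$. The quantile coupling therefore satisfies
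$$|\log Y_\kappa-\log Y_{\kappa_0}|\le|\log\kappa-\log\kappa_0|.$$

Use the same $N$ for all parameters. Then $|X_\theta|\le C\Xi$ and $|X_\theta-X_{\theta_0}|\le C|\theta-\theta_0|\,\Xi$, where $\Xi=1+Y_{\kappa_0}+N^2$ has all moments. Since $\int t^2w(t)\,dt<\infty$,
$$\|g_\theta(X_\theta)\|\le C\,\Xi^4,\qquad\|g_\theta(X_\theta)-g_{\theta_0}(X_{\theta_0})\|\le C|\theta-\theta_0|\,\Xi^4 .$$
Consequently both $d_2$ and $\|V_{n,\theta}-V_{n,\theta_0}\|_2$ are at most $C|\theta-\theta_0|$. By Lemma 4.1 the kernels are uniformly $(3,\eta)$-regular, so (4.6) and (4.12) give
$$d_K(T_n,V_{n,\theta})\le Cn^{-1/2}\quad\text{under }\theta.\tag{4.13}$$
Together with Theorem 2.1 this yields $\|\Gamma_{n,\theta}-\Gamma_{n,\theta_0}\|_\infty\le C(|\theta-\theta_0|+n^{-1/2})$. As $\Pi_n=O_P(1)$, the moment estimator is root-$n$ consistent, and (i) follows.

*Step 3: the lower bound.* Let
$$m(\theta)=EV_{n,\theta}=\int E|g_\theta(X_\theta)(t)|^2w(t)\,dt>0 .$$
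The expectation in the integrand is a polynomial in $c(\pm t;\theta)$ and their derivatives, with coefficients analytic in $\theta$. By Step 1, $m$ is analytic on the connected set $\Theta$.

For $\theta_a=(\kappa,a\mu,a\sigma,a\vartheta)$ we have $g_{\theta_a}(ax)(t)=g_\theta(x)(at)$. Since $g_\theta(x)(0)=0$, dominated convergence gives $m(\theta_a)\to0$ as $a\downarrow0$. Hence $m$ is not constant, and $\nabla m(\theta_0)\ne0$ for almost every $\theta_0$.

Fix such a point and let $\theta-\theta_0$ be a small multiple of $\nabla m(\theta_0)$. By Step 2 and the Cauchy–Schwarz and Markov inequalities, for $b>0$,
$$\big|E\min(V_{n,\theta},b)-E\min(V_{n,\theta_0},b)-m(\theta)+m(\theta_0)\big|\le Cb^{-1/2}|\theta-\theta_0|.$$
The difference of the truncated means is at most $b\,d_K(V_{n,\theta},V_{n,\theta_0})$ in modulus. Fixing a large $b$ and using (4.13), we obtain
$$\|\Gamma_{n,\theta}-\Gamma_{n,\theta_0}\|_\infty\ge c|\theta-\theta_0|-Cn^{-1/2}.$$
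Take $\theta=\theta_0+un^{-1/2}$, where $u$ is a sufficiently large multiple of $\nabla m(\theta_0)$. For large $n$, the right-hand side is then at least $n^{-1/2}$.

The Kullback–Leibler divergence between the laws of $X_{\theta_0}$ and $X_\theta$ is at most that between the laws of $(Y_{\kappa_0},X_{\theta_0})$ and $(Y_\kappa,X_\theta)$. With $\ell(x)=(x-1-\log x)/2$, the latter equals
$$\ell(\kappa_0/\kappa)+\ell(\sigma_0^2/\sigma^2)+E\frac{\{\mu-\mu_0+(\vartheta-\vartheta_0)Y_{\kappa_0}\}^2}{2\sigma^2Y_{\kappa_0}}\le C|\theta-\theta_0|^2 .$$
The divergence between the two laws of the sample is therefore at most $C|u|^2$. By [15, Theorem 2.2], every test between them has maximal error probability at least $\frac14e^{-C|u|^2}$. Assertion (ii) follows as in the proof of Theorem 2.4. □
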